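\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\rad}{\operatorname{rad}}

\title{\LARGE \bf Discounted Value Functions Characterize\\ Stochastic Incremental Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

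\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper characterizes incremental input-to-state stability ($\delta$ISS) of stochastic feedback systems by value functions with time-invariant rewards and constant discount factors. The closed loop may be any Wasserstein-Lipschitz Markov kernel, with no compactness, irreducibility or transition density. We prove that exponential $\delta$ISS in a Wasserstein distance with H\"older cost is equivalent to uniform H\"older regularity of the action-value functions and of the values of rewards collected once every $q$ steps. If the ordinary value functions ($q=1$) have H\"older constant $M$, only $q<2\pi M$ needs to be tested, and this range is optimal up to a constant factor. Testing all $q$ recovers the H\"older exponent up to an arbitrarily small, unavoidable loss. Ordinary value functions alone suffice if the state is held with positive probability at each step. On bounded state spaces, they always certify $\delta$ISS up to a period smaller than $2\pi M$.
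\end{abstract}

\section{Introduction}

Control theory and reinforcement learning (RL) measure the sensitivity of a feedback loop in different ways. In control, one compares trajectories time by time. Incremental input-to-state stability ($\delta$ISS) \cite{angeli} asks that a change of initial state be forgotten and that small input errors have small effects. In RL, one compares returns, and asks that the value function vary slowly with the state. It is well understood that bounds on the divergence of trajectories give regularity of value functions \cite{hinderer,asadi,wang,harder,wbg}. The converse is harder, because a value function sums over time and averages over noise, and either operation can hide an instability.

Pfrommer, Simchowitz and Jadbabaie \cite{psj} asked how much stability can be deduced from the value functions of RL, and proposed to treat rewards as test functions. For deterministic systems they gave two equivalences. The first ranges over all summable discount schedules, including those with per-step factors larger than one. The second lets an adversary choose a new reward at every step. In both, the test can isolate individual times, so cancellation in time does not arise. They leave stochastic dynamics and policies as an open direction. We therefore ask:
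\begin{quote}
\emph{Do time-invariant rewards and constant discount factors determine whether a stochastic system is incrementally stable?}
\end{quote}

We show that they do, once finitely many periods have been ruled out. Say that a value function has \emph{stride} $q$ if its reward is collected once every $q$ steps. Suppose that the ordinary value functions are H\"older with constant $M$, uniformly in the discount, and that the action-value functions are H\"older in the input. If the value functions with strides $q<2\pi M$ are also uniformly H\"older, with any constants, then the closed loop is exponentially $\delta$ISS in law. The converse holds as well (Theorem~\ref{thm:main}). We also describe what is certified by stride one alone (Theorems~\ref{thm:hold} and~\ref{thm:period}). Three examples show that the range of strides, the need for strides, and the loss in the H\"older exponent all reflect real obstructions.

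For the discrete metric, converses of this kind are classical. Lin \cite{lin} proved that a positive operator $T$ on a Banach lattice with $\|T^n\|/n\to0$ is quasi-compact if its averages converge in norm to a finite-rank projection; see \cite{herve} for weighted supremum norms. This theory concerns total variation, in which even $x_{t+1}=x_t/2$ never forgets its initial state. H\"older spaces are not Banach lattices in general, the powers of a Markov operator on them can grow exponentially, and Lin's conclusion fails there (Example~\ref{ex:hidden}). In the Wasserstein setting, contraction is known to give Lipschitz solutions of Poisson's equation \cite[Theorem 3.4]{hofstadler}. To our knowledge, no general converse was available.

\section{Control Preliminaries}

\textbf{Policies and Dynamics.} The state space $(\cX,d)$ is a complete separable metric space with at least two points, and inputs lie in a separable normed space $\cU$. The dynamics $f(\cdot\mid x,u)$ and the policy $\varpi(\cdot\mid x)$ are Markov kernels. If the action is perturbed by $v\in\cU$, the next state has law
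\[
P_v(x,\cdot):=\int f(\cdot\mid x,u+v)\,\varpi(du\mid x).
\]
The nominal closed loop is $P:=P_0$. Kernels act on functions by $g\mapsto Pg$ and on laws by $\mu\mapsto\mu P$, and $\mu g:=\int g\,d\mu$.

\textbf{Distances Between Laws.} For $\alpha\in[0,1]$, let $\cH_\alpha$ be the space of bounded Borel functions $g:\cX\to\Cx$ with
\[
[g]_\alpha:=\sup_{x\ne y}\frac{|g(x)-g(y)|}{d(x,y)^\alpha}<\infty .
\]
For $\alpha>0$ and laws $\mu,\nu$, put
\[
\cW_\alpha(\mu,\nu):=\sup\{|\mu g-\nu g|: g\in\cH_\alpha,\ [g]_\alpha\le1\}.
\]
Real $g$ suffice here, as one sees by rotating $g$ and taking its real part. By Kantorovich duality \cite{villani}, $\cW_\alpha(\mu,\nu)$ is the least value of $\Exp\,d(x,y)^\alpha$ over couplings of $\mu$ and $\nu$. The following is assumed throughout.

\begin{assumption}\label{ass}
There is $L\in[1,\infty)$ such that $\cW_1(P(x,\cdot),P(y,\cdot))\le L\,d(x,y)$ for all $x,y$.
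\end{assumption}

This is the usual Lipschitz condition on a Markov decision process \cite{hinderer,asadi}, with no restriction on the size of $L$. It holds whenever the next state is a uniformly Lipschitz function of the current state, driven by i.i.d.\ noise of any law.

\textbf{Incremental Stability in Law.} Given states $x,x'$ and perturbations $(v_k)_{k\ge0}$, the nominal and perturbed laws are
\[
\mu_t:=\delta_xP^t,\qquad \mu_t':=\delta_{x'}P_{v_0}\cdots P_{v_{t-1}} .
\]
Write $\bar v_t:=\max_{k<t}\|v_k\|$, with $\bar v_0:=0$. We carry the nominal-$\delta$ISS condition of \cite{psj} over to laws, using the standard comparison classes $\mathcal K$ and $\mathcal{KL}$.

\begin{definition}[Nominal-$\delta$ISS in Law]
The closed loop is \emph{$\delta$ISS in $\cW_\alpha$} if there are $\Gamma_1\in\mathcal{KL}$ and $\Gamma_2\in\mathcal K$ such that, for all $x,x',(v_k)$ and $t\ge0$,
\begin{equation}\label{eq:kl}
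\cW_\alpha(\mu_t,\mu_t')\le\Gamma_1(d(x,x'),t)+\Gamma_2(\bar v_t).
\end{equation}
For $\rho>0$, it is \emph{$(\alpha,\rho)$-exponentially $\delta$ISS} if there are $C<\infty$ and $\kappa\in(0,1)$ such that, for all $x,x',(v_k)$ and $t\ge0$,
\begin{equation}\label{eq:exp}
\cW_\alpha(\mu_t,\mu_t')\le C\kappa^t d(x,x')^\alpha+C\bar v_t^{\,\alpha\rho}.
\end{equation}
\end{definition}

For a deterministic system the choice of $\alpha$ is immaterial. Inequality \eqref{eq:exp} then amounts to $d(x_t,x_t')\le C_1\kappa_1^td(x,x')+C_1\bar v_t^{\,\rho}$ with $\kappa_1<1$, which is the stability condition of \cite[Theorem 1]{psj} with an exponential rate.

Wasserstein contraction is usually proved by constructing a coupling or a differential Lyapunov function \cite{ollivier,wu}. These certificates involve two trajectories, or a trajectory and its variation, whereas a value function involves only one.
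\begin{quote}
\textbf{Question 1:} \emph{Which discounted value functions must be regular for \eqref{eq:exp} to hold?}
\end{quote}
\begin{quote}
\textbf{Question 2:} \emph{What is certified by the ordinary discounted value functions alone?}
\end{quote}

\section{Test Functions for Stochastic Systems}

\textbf{Values with a Stride.} Our rewards depend only on the state, and our discount factors lie in $(0,1)$.

\begin{definition}[Value and Action-Value Functions]
For a bounded Borel reward $r$, a discount $\lambda\in(0,1)$ and an integer stride $q\ge1$, let
\begin{align*}
V^r_{\lambda,q}(x)&:=\sum_{k\ge0}\lambda^k\,P^{qk}r(x),\\
Q^r_\lambda(x,v)&:=r(x)+\lambda P_vV^r_{\lambda,1}(x).
\end{align*}
\end{definition}

Thus $V^r_{\lambda,1}$ is the ordinary value function, and $Q^r_\lambda(x,v)$ is the return when the first action is perturbed by $v$. A stride changes neither the dynamics nor the policy. It only makes the reward sparse in time.

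\begin{definition}[Regularity Constants]\label{def:reg}
For $\alpha\in(0,1]$ and $\rho>0$, let
\begin{align*}
M_q(\alpha)&:=\sup_{r,\lambda}\ [V^r_{\lambda,q}]_\alpha,\\
D(\alpha,\rho)&:=\sup_{r,\lambda}\ \sup_{x,\,v\ne0}\frac{|Q^r_\lambda(x,v)-Q^r_\lambda(x,0)|}{\|v\|^{\alpha\rho}},
\end{align*}
where $\lambda\in(0,1)$ and $r\in\cH_\alpha$ is real with $[r]_\alpha\le1$.
\end{definition}

Letting $\lambda\to0$ shows that $M_q(\alpha)\ge1$.

\textbf{Sensitive Reward Classes.} In \cite{psj} it is enough that a reward class separate points quantitatively. With noise this no longer suffices. On $[-1,1]$, let $x_{t+1}=\pm x_t$ with independent fair signs. Every linear reward has $V^r_{\lambda,q}=r$, although $|x_t|$ is conserved.

The appropriate requirement is to separate laws. Suppose that a class $\mathcal R$ of rewards with $[r]_\alpha\le1$ satisfies
\[
\sup_{r\in\mathcal R}|\mu r-\nu r|\ge c\,\cW_\alpha(\mu,\nu)\quad\text{for all laws }\mu,\nu,
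\]
with $c>0$. Each difference in Definition~\ref{def:reg} is a multiple of $\mu r-\nu r$ for two occupation laws that do not depend on $r$. Restricting the suprema to $\mathcal R$ therefore changes them by a factor of at most $1/c$, and our results apply to any such class.

\textbf{The Obstruction of Periodicity.} A sum over time can hardly distinguish a trajectory from a delayed copy of it.

\begin{example}\label{ex:cycle}
Let $p$ be prime, give $\Z/p\Z$ the discrete metric, and let $x_{t+1}=x_t+1$. This system is not $\delta$ISS. If $0\le r\le1$ and $V=V^r_{\lambda,q}$, then
\[
V(x)-V(x+jq)=\sum_{i<j}\lambda^ir(x+iq)-(1-\lambda^j)V(x+jq),
\]
and both terms on the right lie in $[0,j]$. For $q<p$, any two states have the form $x$ and $x+jq$ with $0\le j\le p/2$. Hence $M_q(\alpha)\le p/2$ for all $q<p$. In particular, no stride $q<2M_1(\alpha)$ detects the instability.
\end{example}

\section{Equivalence}

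Our main result shows that the range of strides in Example~\ref{ex:cycle} is the worst possible, up to a factor of $\pi$.

\begin{theorem}[Value Regularity and Stochastic $\delta$ISS]\label{thm:main}
Fix $\rho>0$. Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(1)] For some $\beta\in(0,1]$, the closed loop is $(\beta,\rho)$-exponentially $\delta$ISS.
\item[(2)] For some $\alpha\in(0,1]$, $D(\alpha,\rho)<\infty$ and $M_q(\alpha)<\infty$ for every $q\ge1$.
\item[(3)] For some $\alpha\in(0,1]$ and $M<\infty$, $D(\alpha,\rho)<\infty$, $M_1(\alpha)\le M$, and $M_q(\alpha)<\infty$ for every $q<2\pi M$.
\end{enumerate}
More precisely, (1) implies (2) with $\alpha=\beta$, and (2) implies (1) for \emph{every} $\beta\in(0,\alpha)$. Under (3), the exponent $\beta$ and the constants in \eqref{eq:exp} can be chosen to depend only on $\alpha$, $L$, $M$ and upper bounds for $D(\alpha,\rho)$ and $\max_{q<2\pi M}M_q(\alpha)$.
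\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This answers Question 1. No uniformity in $q$ is required, and the constants do not depend on the dimension or the geometry of $\cX$. The theorem also identifies the critical exponent: the exponents for which (1) holds and those for which (2) holds have the same supremum.

The difficulty is that value functions control only a small set of temporal frequencies, lying near finitely many roots of unity. The proof reaches the other frequencies through nonlinear rewards. If contraction fails, some bounded function $h$ distinguishes two initial states after a long time. On a suitable time window, the forecasts of $h$ at neighboring horizons form an array that evolves almost exactly by the shift. Applying nonlinear functions to this array and keeping only the controlled frequencies loses no information (Lemma~\ref{lem:sep}). We can therefore rebuild the forecast from functions that are exponentially smoother, and these are too smooth to distinguish the two states.

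\begin{corollary}\label{cor:horizon}
Suppose that (3) holds, and that the finite-horizon values $\sum_{t\le H}P^tr$ are $\alpha$-H\"older uniformly over $H$ and over $r\in\cH_\alpha$ with $[r]_\alpha\le1$. Then (1) holds for every $\beta\in(0,\alpha)$.
\end{corollary}

\begin{remark}[One Discount per Stride]\label{rem:one}
Suppose that $[V^r_{\lambda_0,q}]_\alpha\le M_0[r]_\alpha$ for all $r\in\cH_\alpha$ at a single discount $\lambda_0$, where $M_0\ge1$ and $(1-\lambda_0)M_0\le1/2$. This can replace the hypothesis $M_q(\alpha)\le2M_0$ in the implication (3)$\Rightarrow$(1), so finitely many pairs $(\lambda,q)$ certify stability. If $\cX$ is bounded, such a $\lambda_0$ exists whenever $I-P^q$ is invertible on $\cH_\alpha$ modulo constants. Theorem~\ref{thm:main} is thus also a converse to the solvability of Poisson's equation for contractive chains.
\end{remark}

\textbf{Equivalence with Ordinary Value Functions.} We turn to Question 2. Any amount of randomness in the timing of the system removes the need for strides.

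\begin{theorem}[Systems with Holding]\label{thm:hold}
Fix $\rho>0$, and suppose that $P(x,\{x\})\ge\eta$ for some $\eta\in(0,1)$ and all $x$. The following are equivalent:
\begin{enumerate}
\item[(1)] For some $\beta\in(0,1]$, the closed loop is $(\beta,\rho)$-exponentially $\delta$ISS.
\item[(2)] For some $\alpha\in(0,1]$, $M_1(\alpha)$ and $D(\alpha,\rho)$ are finite.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hold}.
\end{proof}

Replacing $P_v$ by $\eta I+(1-\eta)P_v$ is Schweitzer's aperiodicity transformation \cite{schweitzer}. It runs the same system on a slightly irregular clock, and it yields an exact description of what ordinary value functions certify.

\begin{corollary}\label{cor:hold}
Consider any closed loop and any $\eta\in(0,1)$. Then $M_1(\alpha)$ and $D(\alpha,\rho)$ are finite for some $\alpha$ if and only if the system with kernels $\eta I+(1-\eta)P_v$ is $(\beta,\rho)$-exponentially $\delta$ISS for some $\beta$.
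\end{corollary}

On a bounded state space, ordinary value functions also give \eqref{eq:kl} on the original clock, up to a finite period. A \emph{cycle of laws} is a law $\nu$ with $\nu P^q=\nu\ne\nu P$ for some $q\ge2$.

\begin{theorem}[$\delta$ISS up to a Period]\label{thm:period}
Let $\cX$ be bounded, and let $M:=M_1(\alpha)$ and $D(\alpha,\rho)$ be finite. There are an integer $1\le p<2\pi M$, $\Gamma_1\in\mathcal{KL}$ and $\Gamma_2\in\mathcal K$ such that, for all $x,x',(v_k)$ and $t$,
\begin{multline*}
\cW_\alpha\Big(\frac1p\sum_{j=0}^{p-1}\mu_{t+j},\ \frac1p\sum_{j=0}^{p-1}\mu'_{t+j}\Big)\\
\le\Gamma_1(d(x,x'),t)+\Gamma_2(\bar v_{t+p-1}).
\end{multline*}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(1)] The closed loop is $\delta$ISS in $\cW_\alpha$.
\item[(2)] The closed loop has no cycle of laws.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:period}.
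\end{proof}

\textbf{Sharpness.} In the next two examples inputs have no effect, so $D=0$. Both are verified in Appendix~\ref{app:examples}. The first shows that the absence of cycles cannot replace the strides in Theorem~\ref{thm:main}, because oscillations can persist at small scales.

\begin{example}\label{ex:hidden}
Put $\epsilon_k:=2^{-j^2}$ for $(j-1)^2<k\le j^2$, $j\ge1$. Let $\cX\subset\R^2$ be the compact set consisting of the origin and the points $(2^{-k},\pm\epsilon_k)$, $k\ge1$. The origin is fixed. Elsewhere the sign flips at every step, and $k$ increases by one with probability $1/4$ and is otherwise unchanged. Then $M_1(1)<\infty$ and there is no cycle of laws, but \eqref{eq:exp} fails for every exponent.
\end{example}

The second shows that $\beta=\alpha$ cannot be reached, even when all strides are tested.

\begin{example}\label{ex:endpoint}
Let $\cX$ consist of an absorbing state $o$ and the pairs $(k,z)$ with $k\in\{0,1,\dots\}$, $z\in\Cx$, $z^3=1$. Distinct points with the same level $k$ are at distance $6^{-k}$, and all other nonzero distances equal $1$. Fix $\zeta$ on the unit circle that is not a root of unity. From $(k,z)$, move to level $k$, to level $k-1$ or to $o$ with probabilities $1/2,1/4,1/4$, where level $-1$ means $o$. Independently, draw the new label $z'$ with probability $(1+\operatorname{Re}(\zeta z\overline{z'}))/3$. Then $M_q(1)<\infty$ for every $q$, but \eqref{eq:exp} fails for the exponent $1$.
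\end{example}

\section{Conclusion}

We have shown that discounted value functions with time-invariant rewards characterize exponential incremental stability of Lipschitz stochastic systems. Periodicity is the only obstruction that ordinary value functions miss, and their own H\"older constant bounds the periods that must be tested. Our results concern stability in law around unperturbed trajectories. Remaining questions include explicit values for the constants in Theorem~\ref{thm:main}, the best rate of convergence in Theorem~\ref{thm:period}, and the continuous-time case, where the possible periods form a continuum.

\begin{thebibliography}{99}

\bibitem{angeli}
D.~Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Trans. Automat. Control}, vol.~47, no.~3, pp.~410--421, 2002.

\bibitem{hinderer}
K.~Hinderer, ``Lipschitz continuity of value functions in Markovian decision processes,'' \emph{Math. Methods Oper. Res.}, vol.~62, pp.~3--22, 2005.

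\bibitem{asadi}
K.~Asadi, D.~Misra, and M.~Littman, ``Lipschitz continuity in model-based reinforcement learning,'' in \emph{Proc. ICML}, 2018, pp.~264--273.

\bibitem{wang}
T.~Wang, S.~Herbert, and S.~Gao, ``Fractal landscapes in policy optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{harder}
H.~Harder and S.~Peitz, ``On the continuity and smoothness of the value function in reinforcement learning and optimal control,'' arXiv:2403.14432, 2024.

\bibitem{wbg}
S.~Wang, J.~Blanchet, and P.~Glynn, ``Fast convergence of policy regret in learning stochastic optimal control,'' arXiv:2605.26361, 2026.

\bibitem{psj}
D.~Pfrommer, M.~Simchowitz, and A.~Jadbabaie, ``A test-function approach to incremental stability,'' arXiv:2507.00695, 2025.

\bibitem{lin}
M.~Lin, ``Quasi-compactness and uniform ergodicity of positive operators,'' \emph{Israel J. Math.}, vol.~29, pp.~309--311, 1978.

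\bibitem{herve}
L.~Herv\'e, ``Quasi-compactness and mean ergodicity for Markov kernels acting on weighted supremum normed spaces,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~44, no.~6, pp.~1090--1095, 2008.

\bibitem{hofstadler}
J.~Hofstadler, ``Pathwise stability of Wasserstein contractive Markov chain Monte Carlo,'' arXiv:2602.19119, 2026.

\bibitem{villani}
C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{ollivier}
Y.~Ollivier, ``Ricci curvature of Markov chains on metric spaces,'' \emph{J. Funct. Anal.}, vol.~256, no.~3, pp.~810--864, 2009.

\bibitem{wu}
D.~Wu, ``Wasserstein contraction of stochastic systems on manifolds: A differential approach,'' arXiv:2610.03264, 2026.

\bibitem{bergh}
J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{rudolf}
D.~Rudolf and N.~Schweizer, ``Perturbation theory for Markov chains via Wasserstein distance,'' \emph{Bernoulli}, vol.~24, no.~4A, pp.~2610--2639, 2018.

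\bibitem{lepage}
\'E.~Le~Page, ``Th\'eor\`emes limites pour les produits de matrices al\'eatoires,'' in \emph{Probability Measures on Groups}, Lecture Notes in Math., vol.~928. Springer, 1982, pp.~258--303.

\bibitem{schaefer}
H.~H. Schaefer, \emph{Banach Lattices and Positive Operators}. Springer, 1974.

\bibitem{derriennic}
Y.~Derriennic, ``Lois `z\'ero ou deux' pour les processus de Markov. Applications aux marches al\'eatoires,'' \emph{Ann. Inst. H. Poincar\'e Sect. B}, vol.~12, pp.~111--129, 1976.

\bibitem{schweitzer}
P.~J. Schweitzer, ``Iterative solution of the functional equations of undiscounted Markov renewal programming,'' \emph{J. Math. Anal. Appl.}, vol.~34, pp.~495--501, 1971.

\bibitem{lly}
A.~Lasota, T.-Y. Li, and J.~A. Yorke, ``Asymptotic periodicity of the iterates of Markov operators,'' \emph{Trans. Amer. Math. Soc.}, vol.~286, pp.~751--764, 1984.

\end{thebibliography}

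\appendix

\subsection{Preliminary Lemmas}\label{app:prelim}

We consider operators $T=\sum_{t\ge0}c_tP^t$ with $\sum|c_t|<\infty$, acting on bounded Borel functions. Put
\[
\|T\|_\alpha:=\sup\{[Tg]_\alpha:g\in\cH_\alpha,\ [g]_\alpha\le1\}.
\]
This quantity is submultiplicative, and $\|T\|_0\le\sum|c_t|$. If the $c_t$ are real, real $g$ suffice. For $\alpha>0$,
\[
\|P^t\|_\alpha=\sup_{x\ne y}\frac{\cW_\alpha(\delta_xP^t,\delta_yP^t)}{d(x,y)^\alpha}.
\]
Let $\cB_\alpha$ be the completion of $\cH_\alpha$ modulo constants in the norm $[\cdot]_\alpha$. If $\|T\|_\alpha<\infty$, then $T$ acts boundedly on $\cB_\alpha$, with spectrum $\spec_\alpha T$ and spectral radius $\rad_\alpha T$. For $|z|<1$, the operator
\[
G_q(z):=\sum_{k\ge0}z^kP^{qk}
\]
inverts $I-zP^q$ on bounded Borel functions, and $M_q(\alpha)=\sup_{0<\lambda<1}\|G_q(\lambda)\|_\alpha$.

The first lemma is a standard form of real interpolation \cite{bergh}. We include a proof valid on any metric space.

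\begin{lemma}\label{lem:interp}
Let $0\le\beta<\gamma<\alpha\le1$ and $\theta:=\frac{\alpha-\gamma}{\alpha-\beta}$.

(a) For real $g\in\cH_\gamma$ with $[g]_\gamma\le1$ and $s>0$, the function
\[
g_s(x):=\inf_y\{g(y)+s^{\gamma-\alpha}d(x,y)^\alpha\}
\]
is nonincreasing in $s$ and satisfies
\[
0\le g-g_s\le s^\gamma,\quad [g_s]_\alpha\le s^{\gamma-\alpha},\quad [g-g_s]_\beta\le2s^{\gamma-\beta}.
\]

(b) $\cW_\gamma\le2\cW_\alpha^{\gamma/\alpha}$. If $\|T\|_\beta$ and $\|T\|_\alpha$ are finite, then $\|T\|_\gamma\le6\|T\|_\beta^\theta\|T\|_\alpha^{1-\theta}$.
\end{lemma}
\begin{proof}
Monotonicity and the bound on $[g_s]_\alpha$ are immediate. The first bound follows from $\delta^\gamma-s^{\gamma-\alpha}\delta^\alpha\le s^\gamma$ for $\delta\ge0$. Across a distance $\delta\le s$, the function $g-g_s$ changes by at most $\delta^\gamma+s^{\gamma-\alpha}\delta^\alpha\le2s^{\gamma-\beta}\delta^\beta$. Across $\delta>s$, it changes by at most $s^\gamma\le s^{\gamma-\beta}\delta^\beta$. This proves (a).

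By (a), $\cW_\gamma\le s^\gamma+s^{\gamma-\alpha}\cW_\alpha$, and we let $s^\alpha\to\cW_\alpha$. Next, take $A>\|T\|_\alpha$, $B>\|T\|_\beta$ and $\delta=d(x,y)>0$. Then
\[
|Tg(x)-Tg(y)|\le2Bs^{\gamma-\beta}\delta^\beta+As^{\gamma-\alpha}\delta^\alpha .
\]
At $s=\delta(A/B)^{1/(\alpha-\beta)}$ the right side is $3B^\theta A^{1-\theta}\delta^\gamma$. Passing to complex $g$ costs a factor of at most $2$.
\end{proof}

In particular, $\|P\|_\gamma\le6L$ for all $\gamma\in[0,1]$. The next lemma handles inputs by the usual telescoping argument, as in \cite{rudolf}.

\begin{lemma}\label{lem:input}
If $D(\alpha,\rho)\le D<\infty$, there is $D'$, depending only on $D$ and $L$, such that for $0<\beta\le\alpha$ and all $x,v$,
\begin{equation}\label{eq:onestep}
\cW_\beta(P_v(x,\cdot),P(x,\cdot))\le D'\|v\|^{\beta\rho}.
\end{equation}
Consequently, for every law $\nu$,
\begin{equation}\label{eq:tele}
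\cW_\beta(\nu P_{v_0}\cdots P_{v_{t-1}},\nu P^t)\le D'\bar v_t^{\,\beta\rho}\sum_{j<t}\|P^j\|_\beta .
\end{equation}
Conversely, \eqref{eq:onestep} implies $D(\beta,\rho)\le D'M_1(\beta)$.
\end{lemma}
\begin{proof}
Let $g\in\cH_\alpha$ with $[g]_\alpha\le1$. The reward $r:=g-\frac12Pg$ has $[r]_\alpha\le1+3L$ and $V^r_{1/2,1}=g$. Hence $|P_vg-Pg|\le2D(1+3L)\|v\|^{\alpha\rho}$. This is \eqref{eq:onestep} for $\beta=\alpha$, and Lemma~\ref{lem:interp}(b) gives smaller $\beta$. For \eqref{eq:tele}, use
\begin{multline*}
P_{v_0}\cdots P_{v_{t-1}}-P^t\\
=\sum_{k<t}P_{v_0}\cdots P_{v_{k-1}}(P_{v_k}-P)P^{t-1-k}.
\end{multline*}
The converse follows by testing \eqref{eq:onestep} on $V^r_{\lambda,1}$.
\end{proof}

Thus, when $D(\alpha,\rho)<\infty$ and $\beta\le\alpha$, the closed loop is $(\beta,\rho)$-exponentially $\delta$ISS as soon as $\|P^t\|_\beta$ decays exponentially.

\begin{lemma}\label{lem:res}
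If $M_q(\alpha)\le M<\infty$, then $\spec_\alpha P^q$ does not meet $[1,\infty)$, and
\[
\|G_q(z)\|_\alpha\le\frac{M}{|z|-M|1-z|}\quad\text{if } M|1-z|<|z|<1 .
\]
\end{lemma}
\begin{proof}
Let $T=P^q$. For $0<\lambda<1$, the operator $I-\lambda T$ has an inverse of norm at most $M$ on $\cB_\alpha$. Letting $\lambda\to1$ and using a Neumann series, the same holds for $I-T$. This proves the first claim.

The set $Z:=\{z:M|1-z|<|z|\}$ is a disc or a half-plane, since $M\ge1$. For $z\in Z$, a Neumann series shows that $I-zT=z(I-T)+(1-z)I$ has an inverse on $\cB_\alpha$ that obeys the stated bound. Fix $x,y$, and extend the functional $\Delta g:=g(x)-g(y)$ to $\cB_\alpha$, where it has norm at most $d(x,y)^\alpha$. For $g\in\cH_\alpha$, the functions $\Delta(I-zT)^{-1}g$ and $\Delta G_q(z)g$ are analytic on the convex set $Z\cap\{|z|<1\}$. They agree on a real interval, so they agree throughout, and the bound follows.
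\end{proof}

We now turn this bound into exponential decay at certain frequencies. Suppose that $M_q(\alpha)\le\bar M_q<\infty$ for $q$ in a finite set $\mathcal Q$, and define the open subset
\[
\Theta:=\bigcup_{q\in\mathcal Q}\{\omega:|\omega|=1,\ |\omega^q-1|<1/\bar M_q\}
\]
of the unit circle. Let $d\omega$ be normalized arc length. A \emph{filter} is a sequence $w(u)=\int\psi(\omega)\omega^{-u}d\omega$, $u\in\Z$, where $\psi$ is smooth and compactly supported in $\Theta$. Filters are absolutely summable, and $\sum_uw(u)\omega^u=\psi(\omega)$.

\begin{lemma}\label{lem:filter}
Given finitely many filters, there are an integer $b\ge1$, a constant $C$, and weights $a_k(u)\in[0,1]$ for $k\ge1$ and $u\ge-bk$, with the following properties. We have $a_k(0)=1$, and $a_k(u)\to1$ as $k\to\infty$ for each $u$. For each of the filters, the operator
\[
T_k^w:=\sum_{u\ge-bk}a_k(u)w(u)P^{bk+u}
\]
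satisfies $\|T_k^w\|_\beta\le Ce^{-\beta k}$ for all $0<\beta\le\alpha$. The numbers $b$, $C$ and $a_k(u)$ depend only on the filters, $L$ and the bounds $\bar M_q$.
\end{lemma}
\begin{proof}
We have $G_1(z)=\big(\sum_{j<q}z^jP^j\big)G_q(z^q)$. By Lemma~\ref{lem:res}, each $\omega\in\Theta$ has a neighborhood in $\Cx$ in which $\|G_1(z)\|_\alpha$ is bounded for $|z|<1$. The set $\Theta$ is closed under conjugation. By compactness, if $b$ is large and $\lambda:=b/(b+1)$, then
\[
R_\omega:=(1-\lambda)G_1(\lambda\bar\omega)\quad\text{satisfies}\quad\|R_\omega\|_\alpha\le e^{-2}
\]
for all $\omega$ in the supports of the given functions $\psi$. Expanding the power gives $R_\omega^{k+1}=\sum_{t\ge0}\mathsf p_k(t)\omega^{-t}P^t$, where
\[
\mathsf p_k(t):=\binom{t+k}{k}(1-\lambda)^{k+1}\lambda^t
\]
is a negative binomial law with mean $b(k+1)$.

Since $\mathsf p_k(t)/\mathsf p_k(t-1)=\lambda(t+k)/t$, this law is maximal at $t=bk$, and $a_k(u):=\mathsf p_k(bk+u)/\mathsf p_k(bk)$ has the stated properties. By Markov's inequality, at least half of the mass lies on $t<2b(k+1)$. Hence $\mathsf p_k(bk)\ge1/(4b(k+1))$. Pointwise on bounded functions,
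\[
T_k^w=\frac1{\mathsf p_k(bk)}\int\psi(\omega)\,\omega^{bk}R_\omega^{k+1}\,d\omega .
\]
It follows that $\|T_k^w\|_\alpha\le4b(k+1)\|\psi\|_\infty e^{-2(k+1)}\le C_0e^{-k}$. Also $\|T_k^w\|_0\le\sum|w(u)|$. Lemma~\ref{lem:interp}(b) gives $\|T_k^w\|_\beta\le Ce^{-\beta k/\alpha}\le Ce^{-\beta k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

To obtain uniform constants, we work with a nonempty family $\mathfrak S$ of closed loops, possibly on different spaces, that satisfy Assumption~\ref{ass} with the same $L$. Fix $\alpha$ and put
\[
N_\gamma(t):=\sup_{\mathfrak S}\|P^t\|_\gamma,\qquad
\chi:=\inf_{0<\gamma\le\alpha,\ t\ge1}\frac{\log N_\gamma(t)}{\gamma t}.
\]
The sequence $N_\gamma(t)\le(6L)^t$ is submultiplicative. Hence, if $\chi<0$, some $N_\beta(t)$ decays exponentially. The number $\chi$ plays the role of a Lyapunov exponent. The use of small H\"older exponents to turn such an exponent into a contraction goes back to Le Page \cite{lepage}.

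If $\chi\ge0$, the growth can be witnessed by a \emph{bounded} function.

\begin{lemma}\label{lem:witness}
Suppose that $\chi\ge0$, and let $\varepsilon>0$. There are $\beta\in(0,\alpha]$ and $C$ such that
\begin{equation}\label{eq:upper}
N_\beta(t)\le Ce^{\beta(\chi+\varepsilon)t}\qquad(t\ge0),
\end{equation}
and such that, for every large $n$, some system in $\mathfrak S$ has states $x\ne y$ and a function $h:\cX\to[0,1]$ with
\begin{equation}\label{eq:witness}
\begin{aligned}
|P^nh(x)-P^nh(y)|&\ge1/5,\\
[h]_\beta\,d(x,y)^\beta&\le2e^{-\beta(\chi-\varepsilon)n}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By the definition of $\chi$ and submultiplicativity, there are $\beta$ and $C$ with $N_\beta(t)\le Ce^{\beta(\chi+\varepsilon/2)t}$ for all $t$. This implies \eqref{eq:upper}.

Take $n$ so large that $\gamma:=1/(\varepsilon n)<\beta$. Then $N_\gamma(n)\ge e^{\gamma\chi n}=e^{\chi/\varepsilon}$. Choose a system, states $x,y$ at distance $\delta>0$, and a real $g\in\cH_\gamma$ with $[g]_\gamma\le1$, such that
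\[
|\nu g|\ge0.99B,\qquad \nu:=(\delta_x-\delta_y)P^n,\quad B:=e^{\chi/\varepsilon}\delta^\gamma .
\]
Put $s_\pm:=\delta e^{(\chi\pm\varepsilon)n}$, so that $s_\pm^\gamma=e^{\pm1}B$. Let $g_\pm$ be the approximations of $g$ at the scales $s_\pm$ from Lemma~\ref{lem:interp}(a), with $\beta$ as the upper exponent. The function
\[
h:=(g_--g_+)/s_+^\gamma
\]
takes values in $[0,1]$, and $[h]_\beta\le2s_-^{\gamma-\beta}/s_+^\gamma\le2s_-^{-\beta}$. This is the second inequality of \eqref{eq:witness}.

Since $\nu$ is a difference of two laws and $0\le g-g_-\le s_-^\gamma$, we have $|\nu(g-g_-)|\le B/e$. Moreover,
\[
|\nu g_+|\le N_\beta(n)\,s_+^{\gamma-\beta}\delta^\beta\le eB\cdot Ce^{-\beta\varepsilon n/2}.
\]
The decomposition $g=(g-g_-)+eBh+g_+$ now gives
\[
0.99\le e^{-1}+e|\nu h|+o(1)\qquad(n\to\infty).
\]
As $(0.99-e^{-1})/e>0.22$, the first inequality follows.
\end{proof}

The next lemma uses products to reach frequencies outside $\Theta$, much as products of eigenfunctions are used in Perron--Frobenius theory \cite{schaefer}. Let $\Omega:=[0,1]^\Z$ with the product topology, and let $(S\xi)_s:=\xi_{s+1}$ be the shift. For a continuous function $F$ on $\Omega$ and a filter $w$, define the continuous function
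\[
F^w(\xi):=\sum_{u\in\Z}w(u)F(S^u\xi).
\]

\begin{lemma}\label{lem:sep}
Suppose that $e^{2\pi\mathrm i/p}\in\Theta$ for every integer $p\ge1$. Then there are filters $w_1,\dots,w_m$, real polynomials $F_1,\dots,F_m$ in finitely many coordinates of $\xi$, and a Lipschitz function $\Psi:\Cx^m\to\R$, such that for all $\xi\in\Omega$,
\begin{equation}\label{eq:sw}
\big|\xi_0-\Psi\big(F_1^{w_1}(\xi),\dots,F_m^{w_m}(\xi)\big)\big|\le1/40 .
\end{equation}
\end{lemma}
\begin{proof}
We first show that the functions $F^w$, with $F$ a polynomial, separate the points of $\Omega$. Suppose that they all agree at $\xi$ and $\xi'$. Polynomials are dense in $C(\Omega)$, so for every filter,
\begin{equation}\label{eq:atoms}
\sum_uw(u)\,\delta_{S^u\xi}=\sum_uw(u)\,\delta_{S^u\xi'}.
\end{equation}
Since $1\in\Theta$, some filter has $\sum w(u)=1$. For this filter the measures in \eqref{eq:atoms} are nonzero, so the two orbits meet, and $\xi'=S^j\xi$ for some $j\in\Z$.

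If $\xi$ is not periodic, then \eqref{eq:atoms} gives $w(u)=w(u-j)$ for all $u$. As $w$ is summable and nonzero, $j=0$. Now let $\xi$ have least period $p$. Put $\omega:=e^{2\pi\mathrm i/p}$, and choose a filter with $\psi(\omega)=1$. The function $S^u\xi\mapsto\omega^u$ is well defined on the orbit. Integrating it in \eqref{eq:atoms} gives $1=\omega^j$, so $p$ divides $j$. In both cases $\xi'=\xi$.

By the Stone--Weierstrass theorem, $\xi_0$ is uniformly within $1/40$ of a real polynomial in the real and imaginary parts of finitely many $F^w$. Multiplying this polynomial by a smooth cutoff, equal to one on the compact range of its arguments, gives $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(1)\Rightarrow(2)$. Taking $v_k=0$ in \eqref{eq:exp} gives $\|P^t\|_\beta\le C\kappa^t$, so $M_q(\beta)\le C/(1-\kappa)$ for all $q$. Taking $t=1$ and $x=x'$ gives \eqref{eq:onestep}, so $D(\beta,\rho)<\infty$.

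$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. Fix $M'<\infty$ with $M'\ge\max_{q<2\pi M}M_q(\alpha)$. Let $\mathfrak S$ consist of all closed loops with Lipschitz constant $L$, with $M_1(\alpha)\le\bar M_1:=M$, and with $M_q(\alpha)\le\bar M_q:=M'$ for $2\le q<2\pi M$. By Lemma~\ref{lem:input}, both (1) and the uniformity of its constants follow from $\chi<0$. Suppose instead that $\chi\ge0$.

\emph{Step 1: constants.} Form $\Theta$ from the strides $q<2\pi M$. If $p<2\pi M$, stride $p$ puts $e^{2\pi\mathrm i/p}$ in $\Theta$. If $p\ge2\pi M$, stride one does so, because $|e^{2\pi\mathrm i/p}-1|<2\pi/p\le1/M$. Take $w_i,F_i,\Psi$ from Lemma~\ref{lem:sep}, and then $b$ and $a_k$ from Lemma~\ref{lem:filter}.

Let $\Lambda\ge1$ bound the sums $\sum_u|w_i(u)|$, the absolute values on $\Omega$ of the $F_i$ and their first partial derivatives, and the Lipschitz constant of $\Psi$ for the $\ell^1$ norm on $\Cx^m$. Put $\tau:=1/(120m\Lambda)$. Choose an integer $A$ such that each $F_i$ depends only on $(\xi_s)_{|s|\le A}$ and
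\begin{equation}\label{eq:A}
2\Lambda\sum_{|u|>A}|w_i(u)|\le\tau .
\end{equation}
Then choose an integer $J\ge1$ such that
\begin{equation}\label{eq:J}
\Lambda^2(2A+1)\sigma\le\tau,\qquad\sigma:=\sqrt{(4A+1)/J}.
\end{equation}
Finally, put $\varepsilon:=1/(4(2J+1)b)$, and take $\beta$ from Lemma~\ref{lem:witness}. These choices are now fixed. Let $k$ be large, and put
\[
\ell:=bk\ge2A,\qquad n:=(2J+1)\ell .
\]
Take a system and $x,y,h$ satisfying \eqref{eq:witness}. Below, $C$ denotes constants independent of $k$.

\emph{Step 2: a window with little new information.} We use space-time martingales, as in the classical study of tail events of Markov chains \cite{derriennic}. Let $(x_t)$ be the nominal chain with initial law $(\delta_x+\delta_y)/2$. For $|s|\le2A$, the process
\[
Z^s_t:=(P^{n+s-t}h)(x_t),\qquad0\le t\le2J\ell,
\]
is a martingale with values in $[0,1]$. By orthogonality of increments,
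\[
\sum_{j=0}^{J-1}\sum_{|s|\le2A}\Exp\big(Z^s_{2(j+1)\ell}-Z^s_{2j\ell}\big)^2\le4A+1 .
\]
Hence there is a deterministic time $t=2j\ell$, with $0\le j<J$, such that
\begin{equation}\label{eq:quiet}
\Exp|Z^s_{t'}-Z^s_t|\le\sigma\quad(|s|\le2A,\ t\le t'\le t+2\ell).
\end{equation}

\emph{Step 3: rebuilding the forecast.} Define bounded functions on $\cX$ by
\begin{align*}
g_i&:=F_i\big((P^{n+s-t-\ell}h)_{|s|\le A}\big),\\
H_i&:=T_k^{w_i}g_i,\qquad \tilde h:=\Psi(H_1,\dots,H_m).
\end{align*}
Define a random point $\xi\in\Omega$ by $\xi_s:=Z_t^s$ for $|s|\le2A$ and $\xi_s:=0$ otherwise. It is a function of $x_t$. For $|u|\le A$,
\begin{align*}
g_i(x_{t+\ell+u})&=F_i\big((Z^{s+u}_{t+\ell+u})_{|s|\le A}\big),\\
F_i(S^u\xi)&=F_i\big((Z^{s+u}_t)_{|s|\le A}\big).
\end{align*}
Condition on $x_t$ and apply \eqref{eq:quiet} to obtain
\begin{equation}\label{eq:shift}
\Exp\big|P^{\ell+u}g_i(x_t)-F_i(S^u\xi)\big|\le\Lambda(2A+1)\sigma .
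\end{equation}
Now compare the series for $H_i(x_t)$ and $F_i^{w_i}(\xi)$. The terms with $|u|>A$ contribute at most $\tau$, by \eqref{eq:A}. For large $k$, replacing $a_k(u)$ by $1$ in the other terms costs at most $\tau$. The remaining difference has mean absolute value at most $\tau$, by \eqref{eq:shift} and \eqref{eq:J}. Thus $\Exp|H_i(x_t)-F_i^{w_i}(\xi)|\le3\tau$.

Since $\xi_0=P^{n-t}h(x_t)$, inequality \eqref{eq:sw} yields
\[
\Exp\big|\tilde h(x_t)-P^{n-t}h(x_t)\big|\le3m\Lambda\tau+\tfrac1{40}=\tfrac1{20}.
\]
The initial law gives mass $1/2$ to each of $x$ and $y$. So the values of $|P^t\tilde h-P^nh|$ at these two states sum to at most $1/10$. With \eqref{eq:witness}, this gives
\begin{equation}\label{eq:lower}
|P^t\tilde h(x)-P^t\tilde h(y)|\ge1/10 .
\end{equation}

\emph{Step 4: the rebuilt forecast is too smooth.} By \eqref{eq:upper} and Lemma~\ref{lem:filter},
\begin{align*}
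[g_i]_\beta&\le Ce^{\beta(\chi+\varepsilon)(n-t-\ell)}[h]_\beta,\\
[\tilde h]_\beta&\le Ce^{-\beta k}\max_i[g_i]_\beta,\\
[P^t\tilde h]_\beta&\le Ce^{\beta(\chi+\varepsilon)t}[\tilde h]_\beta .
\end{align*}
Combine these bounds with \eqref{eq:witness}. Since $\chi+\varepsilon>0$ and $2\varepsilon n=k/2$,
\begin{align*}
|P^t\tilde h(x)-P^t\tilde h(y)|
&\le Ce^{\beta[(\chi+\varepsilon)(n-\ell)-k-(\chi-\varepsilon)n]}\\
&\le Ce^{\beta(2\varepsilon n-k)}=Ce^{-\beta k/2}.
\end{align*}
For large $k$ this contradicts \eqref{eq:lower}. Hence $\chi<0$.

\emph{Condition (2) gives every $\beta<\alpha$.} We have shown that $\rad_{\beta_0}P<1$ for some $\beta_0\in(0,\alpha]$. By Lemma~\ref{lem:input}, it suffices to show that $\rad_\beta P<1$ for every $\beta\in(0,\alpha)$. For $\beta<\beta_0$, interpolate $P^t$ between the exponents $0$ and $\beta_0$.

Let $\beta_0<\beta<\alpha$ and $\theta:=(\alpha-\beta)/(\alpha-\beta_0)$. Choose $q$ such that $T:=P^q$ satisfies $(\rad_{\beta_0}T)^\theta\le1/10$. Both $M_q(\beta_0)$ and $M_q(\alpha)$ are finite, and so is $M_q(\beta)$ by Lemma~\ref{lem:interp}(b). By Lemma~\ref{lem:res}, the spectra of $T$ at all three exponents are compact subsets of $\Cx\setminus[1,\infty)$.

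Let $\varphi$ be the conformal map of this slit plane onto the unit disc whose inverse is $\zeta\mapsto4\zeta/(1+\zeta)^2$. By Runge's theorem, some polynomials $\varphi_j$ converge to $\varphi$ uniformly on the three spectra. Applying Lemma~\ref{lem:interp}(b) to the powers of $\varphi_j(T)$ gives
\[
\rad_\beta\varphi_j(T)\le(\rad_{\beta_0}\varphi_j(T))^\theta(\rad_\alpha\varphi_j(T))^{1-\theta}.
\]
Apply the spectral mapping theorem and let $j\to\infty$. We have $|\varphi|<1$ on the slit plane, and $|\varphi(z)|\le|z|$ for $|z|<1$ by the Schwarz lemma. Therefore
\[
\max_{z\in\spec_\beta T}|\varphi(z)|\le(\rad_{\beta_0}T)^\theta\le1/10 .
\]
The formula for $\varphi^{-1}$ gives $\rad_\beta T\le0.4/0.81<1$, and so $\rad_\beta P<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
Subtracting the values at consecutive horizons gives $\sup_t\|P^t\|_\alpha<\infty$. By the proof above, $\|P^t\|_{\beta_0}$ decays exponentially for some $\beta_0\le\alpha$. Lemma~\ref{lem:interp}(b) extends the decay to every $\beta\in(0,\alpha)$, and Lemma~\ref{lem:input} applies.
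\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:one}]
For $\lambda_0\le\lambda<1$ we have, in the supremum norm,
\[
G_q(\lambda)=\frac{\lambda_0}{\lambda}\sum_{j\ge0}\Big(1-\frac{\lambda_0}\lambda\Big)^jG_q(\lambda_0)^{j+1}.
\]
Hence $\|G_q(\lambda)\|_\alpha\le2M_0$ for these $\lambda$. The proof of (3)$\Rightarrow$(1) uses $M_q(\alpha)$ only through the bound in Lemma~\ref{lem:res}, which needs only discounts near $1$.

If $\cX$ is bounded, then $\cH_\alpha$ modulo constants is already complete. When $I-P^q$ is invertible there, the operators $I-\lambda P^q$ have uniformly bounded inverses for $\lambda$ near $1$. These inverses equal $G_q(\lambda)$ modulo constants, by uniqueness of bounded solutions of the Bellman equation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hold}}\label{app:hold}

\begin{proof}
$(1)\Rightarrow(2)$ is part of Theorem~\ref{thm:main}.

$(2)\Rightarrow(1)$. Write $P=\eta I+(1-\eta)P'$ with $P'$ Markov. Then $P^t$ is the mixture of the powers of $P'$ with binomial$(t,1-\eta)$ weights. By unimodality, the weights for $t$ and $t+1$ differ in $\ell^1$ by at most twice the largest weight for $t$, which tends to zero. Thus $P^{t+1}-P^t\to0$ in the operator norm on bounded functions.

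Take $\mathcal Q=\{1\}$ and a filter with $\sum w(u)=1$. By Lemma~\ref{lem:filter} and dominated convergence, $T_k^w-P^{bk}\to0$ in the same norm. Let $\mathfrak S$ consist of the given system, and suppose that $\chi\ge0$. Apply Lemma~\ref{lem:witness} with $\varepsilon=1/(2b)$ and $n=bk$. As $k\to\infty$,
\begin{align*}
1/5&\le|T_k^wh(x)-T_k^wh(y)|+o(1)\\
&\le2Ce^{-\beta k}e^{\beta\varepsilon n}+o(1)=2Ce^{-\beta k/2}+o(1),
\end{align*}
which is impossible. Hence $\chi<0$, and Lemma~\ref{lem:input} gives (1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hold}]
The kernel $\tilde P:=\eta I+(1-\eta)P$ satisfies Assumption~\ref{ass}, and
\[
I-\lambda\tilde P=(1-\lambda\eta)(I-\lambda'P),\qquad\lambda':=\frac{\lambda(1-\eta)}{1-\lambda\eta}.
\]
The map $\lambda\mapsto\lambda'$ is a bijection of $(0,1)$, so $M_1(\alpha)$ is finite for both systems or for neither. When it is finite, Lemma~\ref{lem:input} shows that $D(\alpha,\rho)<\infty$ is equivalent to \eqref{eq:onestep} with $\beta=\alpha$. The transformation multiplies the left side of \eqref{eq:onestep} by $1-\eta$. Now apply Theorem~\ref{thm:hold} to the transformed system.
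\end{proof}

\subsection{Proof of Theorem~\ref{thm:period}}\label{app:period}

We use a nonnegative filter to dominate all long-run laws by a fixed multiple of the invariant law. That such domination forces asymptotic periodicity is familiar for Markov operators on $L^1$ \cite{lly}. Here it holds only in the weak limit, so we give a direct argument.

\begin{proof}
Since $\cX$ is bounded, $\cW_\alpha$ is a complete metric on laws that induces weak convergence \cite{villani}, and $\nu\mapsto\nu P$ is continuous. If $(1-\lambda)M<1$, the Markov operator $R:=(1-\lambda)G_1(\lambda)$ is a strict contraction of $\cW_\alpha$. Let $\mu_*$ be its unique fixed law. As $P$ commutes with $R$, we have $\mu_*P=\mu_*$. Every $P$-invariant law is fixed by $R$, so $\mu_*$ is the only one.

\emph{Step 1: domination.} Take $\mathcal Q=\{1\}$ and $\bar M_1=M$. Then $\Theta=\{e^{\mathrm i\vartheta}:|\vartheta|<\vartheta_0\}$ with $\vartheta_0>1/M$. Choose a smooth even $\psi_0\ge0$, compactly supported in $|\vartheta|<\vartheta_0/2$, with
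\[
\int\psi_0\,d\omega=1,\qquad K:=\int\psi_0^2\,d\omega<2\pi M .
\]
This is possible because $K$ can be made arbitrarily close to $2\pi/\vartheta_0$. The filter $w$ of $\psi_0*\psi_0$ consists of the squares of the real Fourier coefficients of $\psi_0$. Thus $w\ge0$, $w(0)=1$ and $\sum w(u)=K$.

For $0\le g\in\cH_\alpha$, Lemma~\ref{lem:filter} and the boundedness of $\cX$ give
\begin{align*}
P^{bk}g\le T_k^wg&\le\mu_*(T_k^wg)+Ce^{-\alpha k}[g]_\alpha\\
&\le K\mu_*g+Ce^{-\alpha k}[g]_\alpha .
\end{align*}
As $\sup_xP^tg(x)$ is nonincreasing in $t$, we conclude that
\begin{equation}\label{eq:dom}
\lim_{t\to\infty}\sup_xP^tg(x)\le K\mu_*g .
\end{equation}
Call a sequence of laws $(\nu_t)_{t\in\Z}$ with $\nu_tP=\nu_{t+1}$ a \emph{complete orbit}. Since $\nu_tg=\nu_{t-j}P^jg$ for all $j\ge0$, inequality \eqref{eq:dom} shows that every complete orbit satisfies $\nu_t\le K\mu_*$.

\emph{Step 2: complete orbits are periodic.} Let $(x_t)_{t\in\Z}$ be the stationary chain with marginal $\mu_*$, and let $\mathcal T:=\bigcap_t\sigma(x_s:s\le t)$ be its remote past. For $E\in\mathcal T$ with $\Prob(E)>0$, the laws $\nu^E_t$ of $x_t$ given $E$ form a complete orbit. Hence $\Prob(E\mid x_t)\le K\Prob(E)$ almost surely. By the Markov property and martingale convergence,
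\begin{equation}\label{eq:levy}
\Prob(E\mid x_t)=\Prob(E\mid x_s,\ s\ge t)\to\mathbf 1_E\quad(t\to-\infty).
\end{equation}
Therefore $\Prob(E)\ge1/K$. Up to null sets, $\mathcal T$ is thus generated by $p\le K$ atoms, which the time shift permutes.

If $E$ is the union of the atoms in one cycle of this permutation, then $\nu_t^E$ does not depend on $t$ and so equals $\mu_*$. In that case $\Prob(E\mid x_t)=\Prob(E)$, and \eqref{eq:levy} forces $\Prob(E)=1$. So the atoms form a single cycle.

Fix an atom $E_0$, and put $\mu^{(j)}:=\nu_j^{E_0}$. This sequence has period $p$, its terms are the laws of $x_0$ given the individual atoms, and their average is $\mu_*$. If $p>1$, then $\mu^{(0)}\ne\mu_*$. Otherwise all $\mu^{(j)}$ would equal $\mu_*$, and \eqref{eq:levy} would give $\Prob(E_0)=1$. Thus $\mu^{(0)}$ is a cycle of laws when $p>1$.

Now let $(\nu_t)$ be any complete orbit, with densities $\phi_t\le K$ relative to $\mu_*$. The identity $\nu_tP=\nu_{t+1}$ and the Markov property give
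\[
\Exp[\phi_t(x_t)\mid x_s,\ s\ge t+1]=\phi_{t+1}(x_{t+1}).
\]
So $\phi_t(x_t)$ is a bounded martingale as $t\to-\infty$. Its limit $Y\ge0$ is $\mathcal T$-measurable, and $\nu_0g=\Exp[Yg(x_0)]$ for bounded $g$. Hence $\nu_0$ is a convex combination of the $\mu^{(j)}$. In particular,
\begin{equation}\label{eq:avg}
\nu_0\bar P=\mu_*,\qquad\bar P:=\frac1p\sum_{j=0}^{p-1}P^j .
\end{equation}

\emph{Step 3: uniform convergence.} We claim that the nonincreasing sequence
\[
e_t:=\sup_\nu\cW_\alpha(\nu P^t\bar P,\mu_*)
\]
tends to zero. Consider any laws $\nu^i$ and times $t_i\to\infty$. Given $\epsilon>0$, choose a finite set $F$ whose $\epsilon$-neighborhood has $\mu_*$-measure at least $1-\epsilon/K$. Apply \eqref{eq:dom} to a Lipschitz function $g:\cX\to[0,1]$ that vanishes on this neighborhood and equals $1$ outside the $2\epsilon$-neighborhood. All but finitely many of the laws $\nu^iP^{t_i}$ then give mass at least $1-2\epsilon$ to the $2\epsilon$-neighborhood of $F$. Enlarging $F$ covers the others. As $\cX$ is complete, the sequence is tight.

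The same holds with $t_i-j$ in place of $t_i$, for each fixed $j$. By a diagonal argument and the continuity of $P$, a subsequence of $\nu^iP^{t_i}$ converges to the term $\nu_0$ of a complete orbit. Along it, $\nu^iP^{t_i}\bar P\to\mu_*$ by \eqref{eq:avg}. This proves the claim.

\emph{Step 4: comparison functions.} Let $\Delta_t$ be the left side of the inequality in the theorem, and let $\bar v:=\bar v_{t+p-1}$. With $D'\ge1$ from Lemma~\ref{lem:input}, put
\[
C_s:=D'\sum_{j<s+p}\|P^j\|_\alpha,\qquad\Phi(a):=\inf_{s\ge0}(2e_s+C_sa),
\]
where $s$ ranges over the integers. The function $\Phi$ is continuous and nondecreasing on $[0,\infty)$, and $\Phi(0)=0$ by Step 3.

For $s\le t$, apply \eqref{eq:tele} starting from $\mu'_{t-s}$, and compare both averages with $\mu_*$. This gives $\Delta_t\le2e_s+C_s\bar v^{\alpha\rho}$. For $s>t$, apply \eqref{eq:tele} starting from $\delta_{x'}$ to obtain
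\[
\Delta_t\le\min\{2e_t,C_td(x,x')^\alpha\}+C_s\bar v^{\alpha\rho}.
\]
By monotonicity of $e_t$ and $C_t$, we have $\min\{2e_t,C_ta\}\le\Phi(a)$. Taking the infimum over $s$ therefore gives
\[
\Delta_t\le\sqrt{2e_t\,\Phi(d(x,x')^\alpha)}+\Phi(\bar v^{\alpha\rho}).
\]
We may take $\Gamma_1(a,t):=\big((2e_t+2^{-t})(\Phi(a^\alpha)+a)\big)^{1/2}$ and $\Gamma_2(a):=\Phi(a^{\alpha\rho})+a$.

If there is no cycle of laws, then $p=1$ by Step 2, and we have proved \eqref{eq:kl}. Conversely, \eqref{eq:kl} on a bounded space gives $\cW_\alpha(\nu P^t,\nu'P^t)\to0$ for all laws $\nu,\nu'$. If $\nu P^q=\nu$, taking $\nu'=\nu P$ and $t$ a multiple of $q$ gives $\nu=\nu P$.
\end{proof}

\subsection{Verification of Examples~\ref{ex:hidden} and~\ref{ex:endpoint}}\label{app:examples}

Both spaces are bounded. As in the proof of Remark~\ref{rem:one}, an inverse of $I-\lambda P^q$ on $\cB_1$ therefore coincides with $G_q(\lambda)$ modulo constants.

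\emph{Example~\ref{ex:hidden}.} Write $g(2^{-k},\pm\epsilon_k)=\bar g(2^{-k})\pm\epsilon_kc_k$ and $\bar g(0)=g(0)$. For $j\ne k$ we have $\epsilon_j+\epsilon_k\le3|2^{-j}-2^{-k}|$. Hence $[g]_1$ is comparable, with absolute constants, to $[\bar g]_1+\sup_k|c_k|$. The kernel acts by
\begin{align*}
\bar g(a)&\mapsto\tfrac34\bar g(a)+\tfrac14\bar g(a/2),\\
c_k&\mapsto-\tfrac34c_k-\tfrac14(\epsilon_{k+1}/\epsilon_k)c_{k+1}.
\end{align*}
The first map has norm at most $7/8$ and the second has norm at most $1$, so Assumption~\ref{ass} holds. On the second component, $I-\lambda P$ is $(1+3\lambda/4)I$ plus an operator of norm at most $\lambda/4$, so its inverse has norm at most $1$. Thus $M_1(1)<\infty$.

Every trajectory converges to the origin almost surely, so there is no cycle of laws. Given $t$, choose $k$ with $\epsilon_k=\epsilon_{k+t}$. The states $(2^{-k},\pm\epsilon_k)$ are at distance $2\epsilon_k$, and after $t$ steps their second coordinates still differ by $2\epsilon_k$ under every coupling. Hence $\|P^t\|_\beta\ge1$ for all $t$ and $\beta$.

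\emph{Example~\ref{ex:endpoint}.} Write $g(k,z)=\bar g_k+6^{-k}(c_kz+c_k'\bar z)$ and $\bar g_{-1}=g(o)$. Then $[g]_1$ is comparable to
\[
\sup_{j,k}|\bar g_j-\bar g_k|+\sup_k|c_k|+\sup_k|c_k'| .
\]
Every state moves to $o$ with probability at least $1/4$, so $P$ has norm at most $3/4$ on the first component. The new label has mean $\zeta z/2$. Therefore $P$ acts on $c$ by
\[
c_k\mapsto\zeta\big(\tfrac14c_k+\tfrac34c_{k-1}\big),\qquad c_{-1}:=0,
\]
and on $c'$ in the same way with $\bar\zeta$. In particular, Assumption~\ref{ass} holds.

The spectrum of the action on $c$ lies in the closed disc with center $\zeta/4$ and radius $3/4$. So $\spec_1P$ lies in the union of the open unit disc and $\{\zeta,\bar\zeta\}$. As $\zeta^q\ne1$, the operator $I-\lambda P^q$ is invertible on $\cB_1$ for all $\lambda\in[0,1]$, and compactness gives $M_q(1)<\infty$. However, $P^t$ maps the sequence $c\equiv1$ to a sequence equal to $\zeta^t$ at all levels $k\ge t$. Hence $\|P^t\|_1$ does not tend to zero.

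\end{document}
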